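\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\phi}{\varphi}
\renewcommand{\H}{{\sf H}}
\renewcommand{\S}{{\sf S}}
\newcommand{\K}{{\sf K}}
\newcommand{\CK}{{\sf CK}}
\newcommand{\st}{{\sf st}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\val}[1]{[\![#1]\!]}

\title{A Complete Fixed-Point Logic of Coalition Know-How\\ with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge and one-step coalition know-how for agents who vote privately and have perfect recall. We add unrestricted least and greatest fixed points to their language, so that it can express common knowledge and long-term strategies for observable goals. For any finite set of agents, their axioms, one of them strengthened, together with Kozen's fixed-point axiom and rule, are sound and complete. For a fixed set of two or more agents, validity is EXPTIME-complete. The agents may be assumed to have finitely many choices, but the number of choices cannot be bounded in advance. Under any fixed bound, with two or more agents, validity is undecidable without fixed points and is not recursively axiomatizable with them.
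\end{abstract}

\section{Introduction}

A patrol robot is seldom given a task that takes one step. It has to reach a room eventually, or to return there again and again, and it may not know where it starts. Consider a system $T_1$ with four states $w_0,w_1,w_2,w_3$ arranged in a ring. Agent $a$ can give instruction $1$, which moves the system to the next state of the ring, or instruction $0$, which leaves it in place. She recognizes state $w_0$, her dock, but the other three states look alike to her. Proposition $p$ holds only in $w_2$.

Suppose that the system starts in $w_1$. No single instruction achieves $p$ from all three states that the agent considers possible. In the notation of Naumov and Tao~\cite{nt18}, where $\K$ stands for knowledge and $\H$ for one-step know-how, $(w_1)\nVdash\H_a p$. An agent with perfect recall can nevertheless do the job. She moves until she sees the dock and then counts two more steps. The time that this takes depends on the size of the ring, but for rings of all sizes her ability is described by one formula with a least fixed point:
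$$(w_1)\Vdash\mu x.(\K_a p\vee\H_a x).$$
She also knows how to be in $w_2$, knowingly, infinitely often. This statement takes two alternating fixed points:
$$(w_1)\Vdash\nu y.\mu x.\H_a((\K_a p\wedge y)\vee x).$$
In this paper we axiomatize the language of all such formulae.

\subsubsection*{Multiagent Systems}

With several agents, $\K_C$ is the distributed knowledge of coalition $C$, and $\H_C\phi$ says that this knowledge suffices to select a joint vote that guarantees $\phi$. Common knowledge is definable as $\CK\phi=\nu x.(\phi\wedge\bigwedge_a\K_a x)$. Thus, $\mu x.(\CK p\vee\H_C x)$ says that $C$ knows how to make $p$ common knowledge eventually.

More generally, a nonempty coalition plays a game whose positions are its classes of indistinguishable histories. The coalition picks a vote, and an opponent picks the next class. Modality $\H_C$ is the one-step forcing operator of this game. Hence, the usual formulae for winning regions~\cite{ej91} express know-how for every parity condition on what the coalition knows along a play. Fixed points can also run through the knowledge and the know-how of several coalitions at once.

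\subsubsection*{Universal Principles}

There is a reason to expect that this language has no axiomatization. Halpern and Vardi~\cite{hv89} proved that the logic of time and common knowledge for two agents with perfect recall is $\Pi^1_1$-complete. Our main result is that know-how escapes this barrier. For a finite set of agents, all universal principles follow from the one-step principles listed in Section~\ref{axioms} and Kozen's axiom and rule for least fixed points (Theorem~\ref{completeness}). For a fixed set of at least two agents, validity is EXPTIME-complete (Theorem~\ref{complexity}), as it is for common knowledge alone. As in~\cite{nt18}, votes are private and every vote has at least one outcome.

The barrier is close, however. Every satisfiable formula has a model with finitely many choices. If the number of choices is bounded in advance, for instance if all votes are binary, then for two or more agents even the original language of~\cite{nt18} is undecidable, and ours is $\Pi^1_1$-hard. The same happens if the modality for strategies that need not be known is added (Theorem~\ref{undecidability}).

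\subsubsection*{Perfect Recall}

Naumov and Tao found that the only contribution of memory to their logic is the principle $\H_D\phi\to\H_D\K_C\phi$ for $D\subseteq C\ne\varnothing$. With fixed points and at least two agents, this principle is too weak (Proposition~\ref{weak}). For the empty coalition it must be replaced by $\H_\varnothing\phi\to\H_\varnothing\CK\phi$. After this repair, one axiom again accounts for the whole difference between perfect and imperfect recall, now for strategies of unbounded duration (Corollary~\ref{imperfect}).

\subsubsection*{Literature Review}

Coalition logic is due to Pauly~\cite{p02}, and the alternating-time $\mu$-calculus to Alur, Henzinger, and Kupferman~\cite{ahk02}. Complete logics of one-step know-how appear in~\cite{aa19,nt18aij,nt18}. Particular long-term abilities have been axiomatized as well: maintaining a condition~\cite{nt17}, reaching a goal alone~\cite{fhlw17,lw21}, and reaching a goal as a group~\cite{lw25}.

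Besides~\cite{nt18}, the closest work is that of Guelev, Dima, and Enea~\cite{gde11}; see also~\cite{g13}. They assume perfect recall and distributed knowledge, and they axiomatize a fragment in which a coalition maintains a condition or reaches a goal knowingly. Their language has past operators, which ours lacks. It has neither common knowledge nor general fixed points. Bulling and Jamroga~\cite{bj11} introduced fixed points over uniform one-step abilities. Model checking and expressiveness of epistemic $\mu$-calculi with perfect recall are studied in~\cite{bde13,dmp14}. Such calculi do not in general express reaching a goal without ever knowing it~\cite{bj11,dmp14}, and we make no claim about goals of that kind.

Kozen~\cite{k83} proposed axioms for the ordinary $\mu$-calculus, and Walukiewicz~\cite{w00} proved them complete. Schr\"oder and Venema~\cite{sv18} treat flat fragments of coalgebraic $\mu$-calculi, including the alternating-time one. Enqvist, Seifan, and Venema~\cite{esv19} treat full coalgebraic calculi that have a disjunctive basis. For converse modalities there are infinitary and cyclic proof systems~\cite{ajl19,kv25}. We know of no published completeness theorem for Kozen's rules that covers symmetric relations together with coalition modalities, so we reduce both to Walukiewicz's theorem.

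Three earlier ideas enter the proof. De Giacomo~\cite{dg96} eliminated converse from dynamic logic by means of finitely many instances of the converse axiom. Non-normal modalities were simulated by strings of normal ones in~\cite{kw99,bht07}. Voting for formulae, with one vote that commits the voter to nothing, comes from the canonical model of~\cite{nt18}.

\subsubsection*{Outline}

Sections~\ref{syntax}--\ref{soundness section} present the language, the axioms, some derivations, and soundness. Section~\ref{completeness section} proves completeness. Sections~\ref{complexity section} and~\ref{undecidability section} treat complexity and undecidability.

\section{Syntax and Semantics}\label{syntax}

Fix a finite set of agents $\A=\{a_1,\dots,a_n\}$, where $n\ge1$, and a countably infinite set of propositional variables. Subsets of $\A$ are called coalitions. The next two definitions follow~\cite{nt18}.

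\begin{definition}
An epistemic transition system $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set $W$ of states, equivalence relations $\sim_a$ on $W$, a nonempty set $V$ of choices, a mechanism $M\subseteq W\times V^\A\times W$, and a map $\pi$ from variables to subsets of $W$. It is regular if for all $w\in W$ and $\s\in V^\A$ there is a state $u$ with $(w,\s,u)\in M$. It is deterministic if there is always exactly one such state.
\end{definition}

\begin{definition}
A history of length $m\ge0$ is a sequence $h=(w_0,\s_1,w_1,\dots,\s_m,w_m)$ with $(w_{i-1},\s_i,w_i)\in M$ for $1\le i\le m$. Its last state is $hd(h)$. We write $h\approx_a h'$ if the two histories have the same length, their corresponding states are $\sim_a$-related, and agent $a$ makes the same choices in both.
\end{definition}

Relations $\sim_C$ and $\approx_C$ are the intersections of $\sim_a$ and of $\approx_a$ over $a\in C$. For $C=\varnothing$ they are universal. A one-step extension of history $h$ is written $h::\s::w$. For $\s\in V^C$, let
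$$Out(h,\s)=\{h'::\s'::w'\mid h'\approx_C h \text{ and } \s' \text{ extends } \s\},$$
where $h'::\s'::w'$ ranges over histories.

\begin{definition}
Language $\Phi$ is given by the grammar
$\phi:=x\mid\neg\phi\mid\phi\to\phi\mid\K_C\phi\mid\H_C\phi\mid\mu x.\phi$,
where $x$ is a variable and $C\subseteq\A$. In $\mu x.\phi$, variable $x$ must be positive in $\phi$: each free occurrence lies within an even number of negations and antecedents.
\end{definition}

We identify formulae that differ only in the names of bound variables. By $\phi(\psi)$ we mean the result of substituting $\psi$ for $x$ in $\phi$ without capture. Let $\nu x.\phi=\neg\mu x.\neg\phi(\neg x)$, $\widehat\K_C=\neg\K_C\neg$, and $\widehat\H_C=\neg\H_C\neg$. With $\CK$ as in the introduction, let
$$\K^*_C\phi=\begin{cases}\K_C\phi,&\text{if } C\ne\varnothing,\\ \CK\phi,&\text{if } C=\varnothing.\end{cases}$$

\begin{definition}\label{sat}
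A formula denotes a set of histories. A free variable $p$ denotes $hd^{-1}(\pi(p))$, and Boolean connectives have their usual meaning. The modalities denote the monotone operators
\begin{align*}
\K_C X&=\{h\mid h'\in X\text{ for all } h'\approx_C h\},\\
\H_C X&=\{h\mid Out(h,\s)\subseteq X\text{ for some }\s\in V^C\}.
\end{align*}
Formula $\mu x.\phi$ denotes the least fixed point of $\phi$, with $x$ ranging over all sets of histories. We write $h\Vdash\phi$ if $h$ is in the set denoted by $\phi$.
\end{definition}

A formula is \emph{valid} if it holds at all histories of all regular systems, and \emph{satisfiable} if its negation is not valid.

We also use the \emph{imperfect recall semantics}, in which formulae denote sets of states. There, $w\in\K_C X$ if $X$ contains the $\sim_C$-class of $w$. Also, $w\in\H_C X$ if there is $\s\in V^C$ such that $u\in X$ whenever $w'\sim_C w$, profile $\s'$ extends $\s$, and $(w',\s',u)\in M$.

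\section{Axioms}\label{axioms}

The axioms are the propositional tautologies and the following schemata:
\begin{enumerate}
\item Truth: $\K_C\phi\to\phi$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Monotonicity: $\K_C\phi\to\K_D\phi$ for $C\subseteq D$,
\item Strategic Positive Introspection: $\H_C\phi\to\K_C\H_C\phi$,
\item Cooperation: $\H_C(\phi\to\psi)\to(\H_D\phi\to\H_{C\cup D}\psi)$ for disjoint $C$ and $D$,
\item Empty Coalition: $\K_\varnothing\phi\to\H_\varnothing\phi$,
\item Unachievability of Falsehood: $\neg\H_C\bot$,
\item Recall: $\H_C\phi\to\H_C\K^*_C\phi$,
\item Fixed Point: $\phi(\mu x.\phi)\to\mu x.\phi$.
\end{enumerate}
The rules are Modus Ponens, Necessitation, Strategic Necessitation, and Induction:
$$\frac{\phi\qquad\phi\to\psi}{\psi}\qquad\quad\frac{\phi}{\K_C\phi}\qquad\quad\frac{\phi}{\H_C\phi}\qquad\quad\frac{\phi(\psi)\to\psi}{(\mu x.\phi)\to\psi}.$$
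Axioms 1--8 and the first three rules are from~\cite{nt18}. Fixed Point and Induction are from~\cite{k83}. Provability is denoted by $\vdash$. A set of formulae is consistent if no finite conjunction of its members is refutable.

\section{Derivation Examples}

The first two lemmas are needed for completeness. The proposition after them compares the Recall axiom with its predecessor.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $\vdash\phi\to\psi$, then $\vdash\H_C\phi\to\H_C\psi$.
\item $\vdash\H_C\phi\wedge\H_D\psi\to\H_{C\cup D}(\phi\wedge\psi)$ for disjoint $C$ and $D$.
\item If $x$ is positive in $\phi$ and $\vdash\alpha\to\beta$, then $\vdash\phi(\alpha)\to\phi(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, derive $\H_\varnothing(\phi\to\psi)$ and apply Cooperation. For item 2, item 1 gives $\vdash\H_C\phi\to\H_C(\psi\to\phi\wedge\psi)$, and Cooperation applies again.

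Item 3 is proved by induction on $\phi$, for all substitutions for the other variables, together with the reverse implication for negative $x$. In the case $\phi=\mu y.\chi(x,y)$, let $\gamma=\mu y.\chi(\beta,y)$. The induction hypothesis and the Fixed Point axiom give $\vdash\chi(\alpha,\gamma)\to\gamma$, and the Induction rule finishes the case. The other cases follow from item 1 and Distributivity.
\end{proof}

\begin{lemma}\label{normal form}
$\vdash\H_C\phi\leftrightarrow\K_C\H_C\K^*_C\phi$.
\end{lemma}
\begin{proof}
From left to right, use Recall and then Strategic Positive Introspection. From right to left, use Truth, the theorem $\K^*_C\phi\to\phi$, and Lemma~\ref{basic}.
\end{proof}

\begin{proposition}\label{weak}
The schema $\H_D\phi\to\H_D\K_C\phi$, where $D\subseteq C\ne\varnothing$, is provable. If $n\ge2$ and this schema is taken in place of Recall, then $\H_\varnothing p\to\H_\varnothing\CK p$ is not provable.
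\end{proposition}
\begin{proof}
The first claim follows from $\vdash\K^*_D\phi\to\K_C\phi$, Recall, and Lemma~\ref{basic}.

For the second, interpret formulae as subsets of $\mathbb N$. Let one agent confuse $2m$ with $2m+1$ and another confuse $2m+1$ with $2m+2$, for each $m$. Let the other agents distinguish everything. Put $\H_C X=\mathbb N$ if $X$ is cofinite, and $\H_C X=\varnothing$ otherwise. All axioms other than Recall denote $\mathbb N$, and the rules preserve this property. The weaker schema also denotes $\mathbb N$, because nonempty coalitions have finite classes. If $p$ denotes $\mathbb N\setminus\{0\}$, then $\H_\varnothing p$ denotes $\mathbb N$, while $\CK p$ and $\H_\varnothing\CK p$ denote $\varnothing$.
\end{proof}

\section{Soundness}\label{soundness section}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid.
\end{theorem}
\begin{proof}
Fix a regular system. Axioms 1--4 hold because the relations $\approx_C$ are equivalences that shrink as $C$ grows. Axiom 5 holds because $Out(h,\s)$ depends only on $\s$ and the $\approx_C$-class of $h$. For Cooperation, profiles of disjoint coalitions satisfy $Out(h,\s_1\cup\s_2)\subseteq Out(h,\s_1)\cap Out(h,\s_2)$. Axiom 7 holds because $\approx_\varnothing$ is universal, and axiom 8 because regularity makes $Out(h,\s)$ nonempty.

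For Recall, let $\s\in V^C$. If $C\ne\varnothing$, then $Out(h,\s)$ is a union of $\approx_C$-classes. If $C=\varnothing$, then it is the set of all histories of positive length, which is closed under every $\approx_a$. In both cases $Out(h,\s)\subseteq X$ implies $Out(h,\s)\subseteq\K^*_C X$.

The Fixed Point axiom and the Induction rule are sound by the Knaster--Tarski theorem. The other rules clearly preserve truth at all histories.
\end{proof}

\section{Completeness}\label{completeness section}

We turn a consistent formula into a model in four stages. First, we arrange the maximal consistent sets into a game in which the agents vote one after another. This game is a model of the ordinary $\mu$-calculus, except that its fixed points are least only among definable sets. Second, we replace the game by a tree with true fixed points, keeping the symmetry of indistinguishability. Third, we read know-how operators off the tree. Fourth, we realize these operators by simultaneous voting, in such a way that a history tells a coalition no more about its last state than that state does.

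We begin with the tools for the second stage.

\subsubsection*{The Ordinary $\mu$-Calculus}

Fix a finite set $I$ of labels. \emph{Ordinary formulae} are built from $\top$, $\bot$, variables, and negated variables by $\wedge,\vee,\mu,\nu$, and $\langle i\rangle,[i]$ for $i\in I$. Bound variables are never negated. Other uses of $\neg$ and $\to$ are abbreviations through the De Morgan laws. The value of $\psi$ in a Kripke model $T$ is $\val{\psi}_T$. A \emph{tree} is a countable Kripke model with a root from which each node is reached by exactly one labelled path. Its subtree at node $t$ is $T_t$.

A set $X$ is a \emph{prefixed point} of a map $G$ if $G(X)\subseteq X$, and a \emph{postfixed point} if $X\subseteq G(X)$. For monotone $G$, a least prefixed point or a greatest postfixed point is a fixed point.

\begin{definition}
A general model is a Kripke model $(\Omega,\{R_i\}_{i\in I},v)$ with a Boolean algebra $\BB$ of subsets of $\Omega$ such that $v$ takes values in $\BB$ and the following holds. Under each valuation in $\BB$, every ordinary formula has a value in $\BB$ when $\mu$ is read as the least prefixed point in $\BB$ and $\nu$ as the greatest postfixed point in $\BB$.
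\end{definition}

We use three published results. Kozen's system consists of the multimodal logic K, the Fixed Point axiom, and the Induction rule. It is sound for general models by their definition. Walukiewicz proved that every formula consistent in this system is satisfiable. Together with the tree model property, this gives the first fact.

\begin{fact}[Walukiewicz~\cite{w00}]\label{W}
An ordinary formula with a nonempty value in a general model holds at the root of some tree.
\end{fact}

\begin{fact}[Janin and Walukiewicz~\cite{jw96}]\label{JW}
If a property of trees is definable in monadic second-order logic and is invariant under bisimulation, then some ordinary formula holds at the roots of exactly the trees with this property.
\end{fact}

The \emph{closure} of $\psi$ is the least set that contains $\psi$, the immediate subformulae of its Boolean and modal members, and the unfoldings of its fixed-point members. It is finite: each member arises from a subformula of $\psi$ by expanding bound variables. The \emph{evaluation game} has positions $(t,\chi)$, where $t$ is a point and $\chi$ is in the closure. Verifier moves at disjunctions and diamonds, Refuter moves at conjunctions and boxes, and fixed-point formulae are unfolded. A play that reaches a literal or a constant is decided by its truth value, and a player who cannot move loses. Infinite plays are decided by a parity condition on the formulae.

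\begin{fact}[see~\cite{ej91,bw18}]\label{game}
Verifier wins from $(t,\chi)$ if and only if $\chi$ holds at $t$. In any parity game, a player has a single positional strategy that wins from all her winning positions.
\end{fact}

\subsubsection*{Reversal Lemmas}

Fix $J\subseteq I\times I$. A model \emph{respects} $J$ if $R_i^{-1}\subseteq R_j$ for all $(i,j)\in J$. A \emph{reversal formula} is a formula $\langle i\rangle[j]\theta\to\theta$ with $(i,j)\in J$. Reversal formulae hold everywhere in a general model that respects $J$, and their substitution instances are again reversal formulae.

Given a tree $T$, form $T^J$ by adding a $j$-edge from each $i$-child to its parent, for every $(i,j)\in J$. The \emph{mixed value} $\|\psi\|_T$ is computed with diamonds ranging over the edges of $T$ and boxes ranging over the edges of $T^J$. It is an ordinary value over a doubled set of labels, so Fact~\ref{game} applies to it. In the corresponding game only Refuter can move toward the root. By monotonicity,
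\begin{equation}\label{mixed}
\|\psi\|_T\subseteq\val{\psi}_{T^J}.
\end{equation}

\begin{lemma}\label{circ}
For each ordinary formula $\psi$ there is an ordinary formula $\psi^\circ$ such that, for all trees $T$ and nodes $t$, we have $t\in\val{\psi^\circ}_T$ iff $t\in\|\psi\|_{T_t}$.
\end{lemma}
\begin{proof}
The property ``the root belongs to $\|\psi\|_T$'' is definable in monadic second-order logic. An ordinary formula evaluated at $t$ sees only $T_t$. Thus, by Fact~\ref{JW}, it suffices to show that the property is invariant under bisimulation.

Let $Z$ be a bisimulation linking the roots of trees $T'$ and $T''$. Consider the pairs $(t',t'')$ whose paths from the roots carry the same labels and are related by $Z$ node by node. These pairs form a tree. Its two projections are bounded morphisms for the tree edges, because $Z$ is a bisimulation. They are bounded morphisms for the added edges too, because they preserve depth, parents, and incoming labels. Hence, they preserve mixed values.
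\end{proof}

\begin{lemma}\label{local}
For each ordinary formula $\psi$ there is a finite set $\Delta_\psi$ of reversal formulae such that $\|\psi\|_T=\val{\psi^\circ}_T$ in every tree $T$ where $\Delta_\psi$ holds at all nodes.
\end{lemma}
\begin{proof}
Let $\Delta_\psi$ consist of the formulae $\langle i\rangle[j]\chi^\circ\to\chi^\circ$, for $(i,j)\in J$ and $\chi$ in the closure of $\psi$. All games in this proof are for mixed values. First, observe:
\begin{equation}\label{restrict}
\text{if Verifier wins from $(u,\chi)$ in $T_t$, then $u\in\val{\chi^\circ}_T$.}
\end{equation}
Indeed, her strategy never moves upward and Refuter has fewer moves in $T_u$, so the same strategy wins in $T_u$. Taking the root for $t$, we get $\|\psi\|_T\subseteq\val{\psi^\circ}_T$.

Conversely, we show by induction on the depth of $t$ that Verifier wins from $(t,\chi)$ in $T$ whenever $\chi$ is in the closure and $t\in\val{\chi^\circ}_T$. She follows a strategy that wins in $T_t$. If the play stays in $T_t$, she wins. Otherwise, Refuter moves at some moment from $(t,[j]\eta)$ to $(r,\eta)$, where $t$ is an $i$-child of $r$ and $(i,j)\in J$. Position $(t,[j]\eta)$ was reached under a winning strategy, so it is winning in $T_t$. Then so is $(u,\eta)$ for every $j$-child $u$ of $t$. By~(\ref{restrict}), formula $[j]\eta^\circ$ holds at $t$. Hence, $\eta^\circ$ holds at $r$ by $\Delta_\psi$. By the induction hypothesis, Verifier can switch to a strategy that wins from $(r,\eta)$ in $T$.
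\end{proof}

\begin{lemma}\label{transfer}
For each ordinary formula $\psi$ there is a finite set $\Gamma_\psi$ of reversal formulae such that $\val{\psi}_T\subseteq\|\psi\|_T$ in every tree $T$ where $\Gamma_\psi$ holds at all nodes.
\end{lemma}
\begin{proof}
We use induction on $\psi$. For literals and constants take the empty set. For $\wedge$, $\vee$, and $\langle i\rangle$ take the union of the sets for the immediate subformulae. For $\psi=[j]\chi$, add to $\Gamma_\chi$ the formulae $\langle i\rangle[j]\chi\to\chi$ with $(i,j)\in J$. If $[j]\chi$ holds at an $i$-child, they ensure that $\chi$ holds at its parent, which takes care of the added edge.

Let $\psi=\nu x.\chi$. Obtain $\Gamma_\psi$ by substituting $\psi$ for $x$ in $\Gamma_\chi$. Let $T'$ be $T$ with $x$ interpreted as $X=\val{\psi}_T$. Then $\Gamma_\chi$ holds throughout $T'$, so $X=\val{\chi}_{T'}\subseteq\|\chi\|_{T'}$. Thus, $X$ is a postfixed point of the mixed operator, and $X\subseteq\|\psi\|_T$.

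Let $\psi=\mu x.\chi$. Obtain $\Gamma_\psi$ by substituting $\psi^\circ$ for $x$ in $\Gamma_\chi$ and adding $\Delta_\psi$. Let $T'$ be $T$ with $x$ interpreted as $X=\val{\psi^\circ}_T$. By Lemma~\ref{local}, $X=\|\psi\|_T$, so $X$ is a fixed point of the mixed operator. Since $\Gamma_\chi$ holds throughout $T'$, we get $\val{\chi}_{T'}\subseteq\|\chi\|_{T'}=X$. Thus, $X$ is a prefixed point of the ordinary operator, and $\val{\psi}_T\subseteq X$.
\end{proof}

\begin{lemma}\label{reversal}
If an ordinary formula $\psi$ has a nonempty value in a general model that respects $J$, then $\psi$ holds at the root of $T^J$ for some tree $T$.
\end{lemma}
\begin{proof}
For fresh $y$, formula $\nu y.(\bigwedge\Gamma_\psi\wedge\bigwedge_{i\in I}[i]y)$ holds everywhere in the general model. By Fact~\ref{W}, its conjunction with $\psi$ holds at the root of a tree $T$. Then $\Gamma_\psi$ holds at all nodes of $T$. Apply Lemma~\ref{transfer} and inclusion~(\ref{mixed}).
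\end{proof}

\subsubsection*{Canonical Game}

Let $\Omega_0$ be the set of all maximal consistent subsets of $\Phi$. Let $\widehat\phi$ be the set of those that contain $\phi$, and let $\LL=\{\widehat\phi\mid\phi\in\Phi\}$. For $U\in\LL$ we write $-U$ for $\Omega_0\setminus U$. By Lindenbaum's lemma, $\widehat\phi\subseteq\widehat\psi$ iff $\vdash\phi\to\psi$. Thus, the modalities act on $\LL$ as monotone operators.

For $w,u\in\Omega_0$, let $w\equiv_C u$ if $\{\phi\mid\K_C\phi\in w\}\subseteq u$. By the standard argument for S5, relation $\equiv_C$ is an equivalence, and $\K_C$ acts on $\LL$ as its box operator. By Monotonicity, $\equiv_D$ is contained in $\equiv_C$ when $C\subseteq D$.

\begin{definition}
An effectivity function for $B\subseteq\A$ is a family $N=(N_C)_{C\subseteq B}$ of upward closed subsets of $\LL$ such that $\Omega_0\in N_C$, $\varnothing\notin N_C$, and $U\cap U'\in N_{C\cup D}$ whenever $U\in N_C$, $U'\in N_D$, and $C\cap D=\varnothing$.
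\end{definition}

Note that $N_\varnothing$ is a proper filter and that $N_C$ grows with $C$. By Lemma~\ref{basic}, Strategic Necessitation, and axiom 8, each $w\in\Omega_0$ determines an effectivity function $N^0$ for $\A$, namely $N^0_C=\{U\mid w\in\H_C U\}$.

The agents now move in turn. Let $\A_k=\{a_{k+1},\dots,a_n\}$ be the set of agents who have not moved after $k$ turns. A move may give the remaining agents new powers, but only powers that they had jointly with the mover.

\begin{definition}
For $1\le k\le n$, level $\Omega_k$ consists of the sequences $(w,N^1,\dots,N^k)$ such that $w\in\Omega_0$ and each $N^l$ is an effectivity function for $\A_l$ with
$$N^{l-1}_C\subseteq N^l_C\subseteq N^{l-1}_{C\cup\{a_l\}}\qquad\text{for all } C\subseteq\A_l,$$
where $N^0$ is determined by $w$. We call $w$ the source of the sequence, and also its own source. Let $\Omega_+=\Omega_1\cup\dots\cup\Omega_n$ and $\Omega=\Omega_0\cup\Omega_+$.
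\end{definition}

From now on, $I$ consists of all coalitions and one more label $g$, and
$$J=\{(C,C)\mid\varnothing\ne C\subseteq\A\}\cup\{(i,\varnothing)\mid i\in I\}.$$
We write $\Diamond$ and $\Box$ for $\langle g\rangle$ and $[g]$.

\begin{definition}
The canonical game has the set of points $\Omega$ and the following relations.
\begin{enumerate}
\item $R_g$ links each point of level $k<n$ to its extensions of level $k+1$. It links $(w,N^1,\dots,N^n)$ to all members of $\bigcap N^n_\varnothing$.
\item For $C\ne\varnothing$, relation $R_C$ is the relation $\equiv_C$ on $\Omega_0$.
\item $R_\varnothing$ links any two points whose sources are $\equiv_\varnothing$-related.
\end{enumerate}
\end{definition}

An agent can always \emph{pass}, by restricting the current effectivity function to the remaining agents. Also, a proper filter of $\LL$ has a nonempty intersection. Hence, every point has an $R_g$-successor.

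If $\K_\varnothing\phi\in w$, then $\widehat\phi\in N^0_\varnothing\subseteq N^n_\varnothing$ by the Empty Coalition axiom. Hence, $R_g\subseteq R_\varnothing$. It follows that the canonical game respects $J$.

For $0\le k\le n$, $C\subseteq\A_k$, and $U\in\LL$, let $E^k_C(U)$ be the set of points of level $k$ with $U\in N^k_C$. Let $\widehat E^k_C(U)=\Omega_k\setminus E^k_C(-U)$. Both sets are monotone in $U$. At level $0$ they are $\H_C U$ and $\widehat\H_C U$. A filter of $\LL$ contains $U$ exactly when its intersection is included in $U$, so
\begin{equation}\label{last move}
\Box U=E^n_\varnothing(U)\qquad\text{and}\qquad\Diamond U=\widehat E^n_\varnothing(U).
\end{equation}
The next lemma eliminates the quantifier over an agent's move. It is essential that all arguments stay in positive positions.

\begin{lemma}\label{elimination}
Let $1\le k\le n$ and $X=\Omega_k\cap\bigcap_{i}E^k_{C_i}(U_i)\cap\bigcap_{j}\widehat E^k_{D_j}(Z_j)$, with finitely many indices $i$ and $j$. Let $P$ range over the sets of indices $i$ whose coalitions $C_i$ are pairwise disjoint. Put $C_P=\bigcup_{i\in P}C_i$ and $U_P=\Omega_0\cap\bigcap_{i\in P}U_i$. Then
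$$\Diamond X=\bigcap_P E^{k-1}_{C_P\cup\{a_k\}}(U_P)\;\cap\bigcap_{j,P:\;C_P\subseteq D_j}\widehat E^{k-1}_{D_j\setminus C_P}(U_P\cap Z_j).$$
\end{lemma}
\begin{proof}
Both sides are subsets of $\Omega_{k-1}$. Consider a point of this level, and let $N=N^{k-1}$.

Suppose that a move $N'$ leads into $X$. Then $U_P\in N'_{C_P}\subseteq N_{C_P\cup\{a_k\}}$ for every $P$. Let $C_P\subseteq D_j$. If $-(U_P\cap Z_j)$ belonged to $N_{D_j\setminus C_P}$, then it would belong to $N'_{D_j\setminus C_P}$. Intersecting it with $U_P$ and using upward closure, we would get $-Z_j\in N'_{D_j}$, contrary to the definition of $X$.

Conversely, suppose that the point belongs to the right-hand side. For $C\subseteq\A_k$, define
$$N'_C=\{U\in\LL\mid U_P\cap Y\subseteq U\text{ for some $P$ with $C_P\subseteq C$ and some } Y\in N_{C\setminus C_P}\}.$$
Taking $P=\varnothing$ gives $N_C\subseteq N'_C$. Since $U_P\in N_{C_P\cup\{a_k\}}$, we have $N'_C\subseteq N_{C\cup\{a_k\}}$, and in particular $\varnothing\notin N'_C$. Witnesses $(P,Y)$ and $(P',Y')$ for disjoint coalitions combine into a witness $(P\cup P',Y\cap Y')$ for their union. Thus, $N'$ is a legal move. Taking $P=\{i\}$ gives $U_i\in N'_{C_i}$. Finally, a witness $(P,Y)$ for $-Z_j\in N'_{D_j}$ would satisfy $Y\subseteq-(U_P\cap Z_j)$. Then $-(U_P\cap Z_j)\in N_{D_j\setminus C_P}$, which is excluded. Therefore, $N'$ leads into $X$.
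\end{proof}

\subsubsection*{Fixed Points in the Canonical Game}

Let $\BB$ consist of the sets $X\subseteq\Omega$ such that $X\cap\Omega_0\in\LL$ and, for each $k\ge1$, set $X\cap\Omega_k$ is a finite union of finite intersections of sets $E^k_C(U)$ and $\widehat E^k_C(U)$. This is a Boolean algebra, and $\LL\subseteq\BB$. Interpret each variable $p$ of $\Phi$ as $\widehat p$. Interpret one new variable $\st$, read ``is a state'', as $\Omega_0$. For $X\in\BB$, we write $\K_C X$ and $\widehat\K_C X$ for the results of applying these operators to $X\cap\Omega_0$.

\begin{lemma}\label{general}
The canonical game with algebra $\BB$ is a general model.
\end{lemma}
\begin{proof}
The axioms supply fixed points only in $\LL$. We reduce each fixed point in $\BB$ to a finite iteration and a finite system of fixed points in $\LL$.

\emph{Definable maps.} Call a map $\LL^r\to\LL$ \emph{definable} if it is given by substitution into a formula of $\Phi$ that is positive in the $r$ substituted variables. Such maps are monotone by Lemma~\ref{basic}. They include the constants, the projections, $\cap$, $\cup$, and the modalities, and they are closed under composition and duals. By the Fixed Point axiom and the Induction rule, a definable map has a least prefixed point in any one argument, and this point is definable in the other arguments. The same holds for finite systems of definable maps, by eliminating one unknown at a time (Beki\'c's principle, see~\cite{an01}). Dually, it holds for greatest postfixed points.

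\emph{Patterns.} Call $F:\LL^r\to\BB$ a \emph{pattern} if $F(\bar z)\cap\Omega_0$ is definable in $\bar z$ and, for each $k\ge1$, set $F(\bar z)\cap\Omega_k$ is given by a fixed finite union of finite intersections of expressions $E^k_C(f(\bar z))$ and $\widehat E^k_C(f(\bar z))$ with definable maps $f$. Definable maps and constants from $\BB$ are patterns. Patterns are closed under $\cap$, $\cup$, $\K_C$, $\widehat\K_C$, and the dual $\bar z\mapsto\Omega\setminus F(-\bar z)$. They are closed under $\Diamond$ by~(\ref{last move}) and Lemma~\ref{elimination}, because $\Diamond$ distributes over unions and the shape of the expression in that lemma depends only on the coalitions. By duality, they are closed under $\Box$.

We say that a map $\BB^r\to\BB$ \emph{preserves patterns} if substituting patterns for its arguments always gives a pattern.

\emph{Local maps.} Call a map $\BB^r\to\BB$ \emph{local} if it is built from projections and constants by $\cap$, $\cup$, and the operators $X\mapsto\Omega_+\cap\Diamond X$ and $X\mapsto\Omega_+\cap\Box X$. Local maps are monotone and preserve patterns.

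List the levels in the order $\Omega_0,\Omega_n,\Omega_{n-1},\dots,\Omega_1$. Whether a point belongs to the value of a local map depends only on the arguments at that point and at earlier levels. Iterate a local map in one argument, starting from $\varnothing$. Once the earlier levels are stable, membership of a point evolves by a fixed monotone map on $\{0,1\}$, and every such map is idempotent. Hence, the iteration is stable after $n+1$ steps. So the least prefixed point exists in $\BB$ and is local in the other arguments. Iteration from $\Omega$ gives the same for the greatest postfixed point.

\emph{Tame maps.} Call $G:\BB^r\to\BB$ \emph{tame} if $G(\bar X)=L(\bar X,\bar f(\bar X))$, where $L$ is local and $\bar f$ is a finite tuple of monotone, pattern-preserving maps with values in $\LL$. Tame maps are monotone, preserve patterns, and are closed under composition. Operators $\cap$, $\cup$, $\K_C$, and $\widehat\K_C$ are tame. So is $\Diamond X=(\Omega_+\cap\Diamond X)\cup(\Omega_0\cap\Diamond X)$, and similarly $\Box$.

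For $C\ne\varnothing$, we have $\langle C\rangle X=\widehat\K_C X$ and $[C]X=\Omega_+\cup\K_C X$. Every point is reached from its source in at most $n$ steps of $R_g$, and it reaches $\Omega_0$ in at most $n$ steps. Since $R_g\subseteq R_\varnothing$, it follows that
$$\langle\varnothing\rangle X=\Diamond^{\le n}\,\widehat\K_\varnothing\,\Diamond^{\le n}X,\qquad
[\varnothing]X=\Box^{\le n}(\Omega_+\cup\K_\varnothing\Box^{\le n}X),$$
where $\Diamond^{\le n}X=\bigcup_{k=0}^n\Diamond^kX$ and $\Box^{\le n}X=\bigcap_{k=0}^n\Box^kX$. Thus, all modal operators of the canonical game are tame.

\emph{Fixed points.} Let $G(X,\bar Y)=L(X,\bar Y,\bar f(X,\bar Y))$ be tame. Let the local map $L'(\bar Y,\bar z)$ give the least prefixed point of $X\mapsto L(X,\bar Y,\bar z)$. For fixed $\bar Y$, the system
$$\bar z\mapsto\bar f(L'(\bar Y,\bar z),\bar Y)$$
consists of patterns with values in $\LL$, that is, of definable maps. Let $\bar e(\bar Y)$ be its least prefixed point, and put $X^*=L'(\bar Y,\bar e(\bar Y))$. Then $\bar f(X^*,\bar Y)=\bar e(\bar Y)$, so $G(X^*,\bar Y)=X^*$.

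Suppose that $X\in\BB$ and $G(X,\bar Y)\subseteq X$. Put $\bar z=\bar f(X,\bar Y)$. Then $L'(\bar Y,\bar z)\subseteq X$, so $\bar z$ is a prefixed point of the system. Hence, $\bar e(\bar Y)\subseteq\bar z$ componentwise, and $X^*\subseteq L'(\bar Y,\bar z)\subseteq X$. Thus, $X^*$ is the least prefixed point of $G$ in $\BB$.

The maps $\bar e$ are monotone, because the system is monotone in $\bar Y$. If patterns in variables $\bar u$ are substituted for $\bar Y$, then the system is definable in $(\bar z,\bar u)$, so its least prefixed point is definable in $\bar u$. Thus, the maps $\bar e$ preserve patterns, and $X^*$ is a tame function of $\bar Y$. The same argument with reversed inclusions handles greatest postfixed points.

By induction on an ordinary formula, its value now exists under every valuation in $\BB$ and is a tame function of any variables that do not occur negated in it.
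\end{proof}

\subsubsection*{Power Models}

We next translate $\Phi$ into ordinary formulae. Let $I_\varnothing=I$, and let $I_C=\{D\mid C\subseteq D\subseteq\A\}$ for $C\ne\varnothing$. With $y$ fresh, define
\begin{align*}
\boxtimes_C\theta&=\nu y.\Big(\theta\wedge\bigwedge_{i\in I_C}[i]y\Big), &
\kappa_C\theta&=\st\wedge\boxtimes_C(\st\to\theta),\\
\kappa^*_\varnothing\theta&=\nu y.\Big(\theta\wedge\bigwedge_{a\in\A}\kappa_{\{a\}}y\Big), &
\sigma_C\theta&=Q_1\cdots Q_n\Box\theta,
\end{align*}
where $Q_k$ is $\Diamond$ if $a_k\in C$ and $\Box$ otherwise. Let $\kappa^*_C=\kappa_C$ for $C\ne\varnothing$. The translation $\tau$ is given by
\begin{align*}
\tau x&=\st\wedge x, & \tau(\neg\psi)&=\st\wedge\neg\tau\psi, & \tau(\psi\to\chi)&=\st\wedge(\tau\psi\to\tau\chi),\\
\tau(\mu x.\psi)&=\mu x.\tau\psi, & \tau(\K_C\psi)&=\kappa_C\tau\psi, & \tau(\H_C\psi)&=\kappa_C\sigma_C\kappa^*_C\tau\psi.
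\end{align*}
Finally, let $\phi^\sharp=\tau\phi\wedge\boxtimes_\varnothing(\Diamond\top\wedge(\st\to\Box^{n+1}\st))$.

\begin{lemma}\label{truth}
If $\nvdash\neg\phi$, then $\phi^\sharp$ has a nonempty value in the canonical game.
\end{lemma}
\begin{proof}
Relation $R_C$ is transitive and contains $R_i$ for all $i\in I_C$, and $C\in I_C$. Hence, $\boxtimes_C X=X\cap[C]X$, and so $\kappa_C X=\K_C X$ for $X\in\BB$. It follows that $\kappa^*_C U=\K^*_C U$ for $U\in\LL$. For $C=\varnothing$, this uses that all the postfixed points in question lie in $\LL$.

By Lemma~\ref{elimination}, $\Diamond E^k_D(U)=E^{k-1}_{D\cup\{a_k\}}(U)$. Also, $\Box E^k_D(U)=E^{k-1}_D(U)$, because moves only add powers and passing adds none. Starting from~(\ref{last move}) and applying these equations $n$ times, we get $\sigma_C U=E^0_C(U)=\H_C U$. Thus, $\kappa_C\sigma_C\kappa^*_C U=\H_C U$ by Lemma~\ref{normal form}.

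Consider any valuation in $\BB$ that keeps the value of $\st$. For each variable $x$ of $\Phi$, choose a formula $\theta_x$ such that the value of $x$ meets $\Omega_0$ in $\widehat{\theta_x}$. By induction on $\psi$, the value of $\tau\psi$ is $\widehat{\psi'}$, where $\psi'$ results from substituting the formulae $\theta_x$ into $\psi$. The modal cases were just checked. In the case of $\mu x.\chi$, the operator defined by $\tau\chi$ takes values in $\LL$ and depends only on the part of its argument in $\Omega_0$. So its least prefixed point in $\BB$ is its least prefixed point in $\LL$, which is the required set by the Fixed Point axiom and the Induction rule.

In particular, the value of $\tau\phi$ is $\widehat\phi\ne\varnothing$. The second conjunct of $\phi^\sharp$ holds everywhere.
\end{proof}

\begin{definition}\label{power}
A power model consists of a set $W$, equivalence relations $\sim_a$ on $W$, a valuation $\pi$, and monotone operators $\H_C$ on the subsets of $W$. With $\K_C$ the box operator of $\sim_C$, the following must hold for all $X,Y\subseteq W$:
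\begin{enumerate}
\item $\H_C W=W$ and $\H_C\varnothing=\varnothing$,
\item $\H_C X\cap\H_D Y\subseteq\H_{C\cup D}(X\cap Y)$ for disjoint $C$ and $D$,
\item $\H_C X$ is a union of $\sim_C$-classes,
\item $\H_C X=\H_C\K^*_C X$.
\end{enumerate}
Formulae of $\Phi$ denote subsets of $W$, and fixed points are taken among all subsets.
\end{definition}

\begin{lemma}\label{to power}
If $\phi^\sharp$ holds at the root of $T^J$ for a tree $T$, then $\phi$ holds at some point of a power model.
\end{lemma}
\begin{proof}
Let $W$ be the set of nodes where $\st$ holds, with the inherited valuation. Let $w\sim_a u$ if every edge on the undirected path between $w$ and $u$ in $T$ is labelled by a coalition containing $a$. Paths in a tree are unique, so $w\sim_C u$ iff all labels on this path lie in $I_C$. By the choice of $J$, this holds iff $u$ is reachable from $w$ in $T^J$ along edges with labels in $I_C$. Hence, in $T^J$ we have $\kappa_C X=\K_C(X\cap W)$ for all $X$, and $\kappa^*_C X=\K^*_C X$ for $X\subseteq W$.

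Define $\H_C X=\kappa_C\sigma_C\kappa^*_C X$. By the second conjunct of $\phi^\sharp$, every node has a $g$-successor, and $n+1$ such steps lead from $W$ into $W$. This gives condition 1. Condition 3 is immediate, and condition 4 holds because $\K^*_C$ is idempotent.

For condition 2, each of the families $O=\kappa,\sigma,\kappa^*$ satisfies $O_C X\cap O_D Y\subseteq O_{C\cup D}(X\cap Y)$ for disjoint $C$ and $D$. Indeed, $\kappa_C$ and $\kappa^*_C$ distribute over intersections and grow with $C$. For $\sigma$, at most one of the two strings has a diamond in any given place, and we use $\Box X\cap\Box Y\subseteq\Box(X\cap Y)$ and $\Diamond X\cap\Box Y\subseteq\Diamond(X\cap Y)$. Composing the three inclusions gives condition 2.

By induction, the value of $\psi$ in this power model is the value of $\tau\psi$ in $T^J$. Thus, $\phi$ holds at the root.
\end{proof}

\subsubsection*{From Powers to Votes}

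\begin{lemma}\label{realization}
Suppose that $\phi$ has $m$ occurrences of modality $\H$ and holds at point $w_0$ of a power model. Then $(w_0)\Vdash\phi$ in a regular system with at most $m+1$ choices.
\end{lemma}
\begin{proof}
We keep the points, the relations, and the valuation of the power model, and we construct $V$ and $M$.

Push the negations in $\phi$ down to the variables, using $\wedge,\vee,\nu,\widehat\K_C$, and $\widehat\H_C$. A monotone operator $O$ acts as $\langle O\rangle[\ni]$ in the Kripke model on the disjoint union of $W$ and its power set, in which $w$ is linked to each set $X$ with $w\in OX$ and each set is linked to its members. Thus, Fact~\ref{game} applies to $\phi$. At position $(w,O\psi)$, Verifier picks a set $X$ with $w\in OX$, Refuter picks $u\in X$, and the play continues at $(u,\psi)$.

Let $e$ range over the formulae of the form $\H_C\psi$ in the closure of $\phi$, and write $C_e$ for the coalition of $e$. There are at most $m$ such formulae. By condition 3 of Definition~\ref{power}, positions $(w,e)$ and $(w',e)$ offer the same moves when $w\sim_{C_e}w'$. Identify these positions, and fix a positional strategy of Verifier that wins from all her winning positions.

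If $(w,e)$ is winning, let $X_e(w)$ be the set that she picks, and let $U_e(w)=\K^*_{C_e}X_e(w)$. Otherwise, let $U_e(w)=W$. Then:
\begin{enumerate}
\item[(a)] $w\in\H_{C_e}U_e(w)$, by conditions 1 and 4;
\item[(b)] $U_e(w)=U_e(w')$ whenever $w\sim_{C_e}w'$;
\item[(c)] $U_e(w)$ is a union of $\sim_D$-classes for each nonempty $D\supseteq C_e$.
\end{enumerate}

\emph{The mechanism.} Let $V$ consist of the formulae $e$ and an abstention $*$. Call $e$ \emph{active} in a profile $\s\in V^\A$ if all members of $C_e$ choose $e$. Let $(w,\s,u)\in M$ iff $u$ belongs to
$$Next(w,\s)=W\cap\bigcap\{U_e(w)\mid e\text{ is active in }\s\}.$$
For $\s\in V^C$, let $\s^*$ be its extension in which all other agents abstain. The formulae active in $\s^*$ have pairwise disjoint coalitions contained in $C$. By (a) and conditions 1 and 2,
\begin{equation}\label{next}
w\in\H_C\,Next(w,\s^*).
\end{equation}
Taking $C=\A$ and using $\H_\A\varnothing=\varnothing$, we see that the system is regular.

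\emph{Truth under imperfect recall.} Let $\H'_C$ be the know-how operator of this system under the imperfect recall semantics. If $\s$ witnesses $w\in\H'_C X$, then $Next(w,\s^*)\subseteq X$. So $\H'_C X\subseteq\H_C X$ by~(\ref{next}). Hence, Verifier's moves at formulae $\widehat\H_C\psi$ remain legal when $\H$ is replaced by $\H'$.

Her move at a winning position $(w,e)$ remains legal too. If all members of $C_e$ choose $e$, then by (b) every outcome from the class of $w$ lies in $U_e(w)\subseteq X_e(w)$. Her strategy therefore produces the same plays from $(w_0,\phi)$ as before. So $\phi$ holds at $w_0$ under the imperfect recall semantics.

\emph{Truth under perfect recall.} We claim that for every history $h$ and coalition $C$,
\begin{equation}\label{no leak}
\{hd(h')\mid h'\approx_C h\}=\{u'\mid u'\sim_C hd(h)\}.
\end{equation}
The inclusion from left to right is clear. Let $u'\sim_C hd(h)$. If $C=\varnothing$ or $h$ has length $0$, take $h'=(u')$. Otherwise, let $h=h_0::\s::u$ and $w=hd(h_0)$. Let $\s'$ agree with $\s$ on $C$ and abstain elsewhere. Each $e$ active in $\s'$ is active in $\s$ and has $C_e\subseteq C$. Thus, $u\in U_e(w)$, and $u'\in U_e(w)$ by (c). Hence, $h'=h_0::\s'::u'$ is a history, and $h'\approx_C h$. This proves~(\ref{no leak}).

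By~(\ref{no leak}), the knowledge and know-how operators of Definition~\ref{sat} send $hd^{-1}(X)$ to $hd^{-1}(\K_C X)$ and $hd^{-1}(\H'_C X)$, respectively. Map $hd^{-1}$ also commutes with complements and arbitrary unions, and so with the ordinal approximations of least fixed points. By induction, each formula denotes under perfect recall the preimage of what it denotes under imperfect recall. Therefore, $(w_0)\Vdash\phi$.
\end{proof}

\subsubsection*{Completeness: Final Steps}

\begin{lemma}\label{deterministic}
A formula that holds at a history of a regular system also holds at a history of a deterministic system with the same choices.
\end{lemma}
\begin{proof}
Take the set of states $W\times W^\omega$. Indistinguishability and the valuation depend only on the first component. Under profile $\s$, state $(w,u_0u_1u_2\dots)$ moves to $(u,u_1u_2\dots)$. Here $u=u_0$ if $(w,\s,u_0)\in M$, and otherwise $u$ is a fixed state with $(w,\s,u)\in M$.

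Erasing the second components maps the new histories onto the old ones. Each new $\approx_C$-class and each new set $Out(h,\s)$ is the full preimage of the corresponding old set. Thus, taking preimages commutes with both modalities. As above, it then commutes with the denotations of all formulae.
\end{proof}

\begin{theorem}\label{completeness}
For any finite nonempty set of agents, every valid formula of $\Phi$ is provable. Moreover, if $\nvdash\neg\phi$ and $\phi$ has $m$ occurrences of $\H$, then $\phi$ holds at a history of a deterministic system with at most $m+1$ choices.
\end{theorem}
\begin{proof}
Let $\nvdash\neg\phi$. By Lemmas~\ref{general} and~\ref{truth}, formula $\phi^\sharp$ has a nonempty value in a general model that respects $J$. By Lemma~\ref{reversal}, it holds at the root of some $T^J$. Lemmas~\ref{to power}, \ref{realization}, and~\ref{deterministic} give the required system. The first statement follows by applying the second to the negation of an unprovable formula.
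\end{proof}

\begin{corollary}\label{imperfect}
The system without the Recall axiom is sound and complete for the imperfect recall semantics over regular systems.
\end{corollary}
\begin{proof}
Soundness is checked as in Theorem~\ref{soundness}, with states in place of histories. For completeness, replace $\K^*_C$ and $\kappa^*_C$ by the identity throughout. The proof used Recall only in Lemma~\ref{normal form}, which now holds without it. Only property (c) in the proof of Lemma~\ref{realization} is lost, and it is not needed for truth under imperfect recall.
\end{proof}

\section{Complexity}\label{complexity section}

\begin{theorem}\label{complexity}
For a fixed finite set of agents, validity of formulae of $\Phi$ is decidable in exponential time. For two or more agents it is EXPTIME-complete.
\end{theorem}
\begin{proof}
Vardi~\cite{v98} proved that satisfiability for the $\mu$-calculus with converse modalities $[i^-]$ is in EXPTIME. Obtain $\phi^\flat$ from $\phi^\sharp$ by replacing $[i]y$ with $[i]y\wedge[i^-]y$ in the definition of each $\boxtimes_C$. The length of $\phi^\flat$ is linear in that of $\phi$. We show that the two formulae are equisatisfiable.

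If $\phi$ is satisfiable, then $\nvdash\neg\phi$ by Theorem~\ref{soundness}. So $\phi^\sharp$ holds at the root of some $T^J$, as in the proof of Theorem~\ref{completeness}. The new $\boxtimes_C$ means in $T$ what the old one means in $T^J$. Hence, $\phi^\flat$ holds at the root of $T$.

Conversely, take a model of $\phi^\flat$, which we may assume to be connected as an undirected graph. Replace $R_C$ by its symmetric closure for each $C\ne\varnothing$, and replace $R_\varnothing$ by the universal relation. The result respects $J$ and satisfies $\phi^\sharp$. With the algebra of all subsets, it is a general model. By Lemmas~\ref{reversal}, \ref{to power}, and~\ref{realization}, formula $\phi$ is satisfiable.

For the lower bound, S5 with common knowledge is EXPTIME-hard for two or more agents~\cite{hm92}. A formula built from $\K_a$ and $\CK$ is satisfiable in that logic iff it is satisfiable in ours. Indeed, the histories of any system form an S5 model. Any S5 model becomes a regular system if we add one choice that leaves the state unchanged, and the histories of length $0$ then form a copy of it.
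\end{proof}

Naumov and Tao suggested that, for their language, both the states and the choices can be made finite. Theorem~\ref{completeness} establishes this for the choices, even with fixed points. For the states it fails once fixed points are present, by a variant of the usual example for converse modalities.

\begin{proposition}
For two or more agents, some satisfiable formula of $\Phi$ holds at no history of any system with finitely many states.
\end{proposition}
\begin{proof}
Let $a$ and $b$ be distinct agents. Draw an arrow from each history satisfying $p$ to the $\approx_a$-related histories satisfying $\neg p$. Draw an arrow from each history satisfying $\neg p$ to the $\approx_b$-related histories satisfying $p$. Formula
$$\K_\varnothing\Big((p\to\widehat\K_a\neg p)\wedge(\neg p\to\widehat\K_b p)\wedge\mu x.\big((\neg p\to\K_a(p\to x))\wedge(p\to\K_b(\neg p\to x))\big)\Big)$$
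says that every history has an outgoing arrow and that there is no infinite backward path. With finitely many states, the first condition gives a cycle among the histories of length $0$, contradicting the second. The formula does hold on $\mathbb N$ with the relations from Proposition~\ref{weak}, where $a$ confuses $2m$ with $2m+1$, proposition $p$ holds at the even numbers, and the only choice leaves the state unchanged.
\end{proof}

\section{Undecidability}\label{undecidability section}

The proof of Lemma~\ref{realization} relies on a spare choice that commits to nothing. If the number of choices is bounded, a formula can use all of them up. It can then speak about all next steps, as can the plain strategic modality of~\cite{nt18aij}. On histories, that modality is defined as follows: $h\Vdash\S_C\phi$ if there is $\s\in V^C$ such that $\phi$ holds at every history $h::\s'::w$ in which $\s'$ extends $\s$. In both cases we can build a grid from time and two agents' knowledge, following the idea of Halpern and Vardi~\cite{hv89}.

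\begin{theorem}\label{undecidability}
Suppose that there are at least two agents. Each of the following problems is undecidable for formulae without fixed points and $\Pi^1_1$-hard for formulae with fixed points:
\begin{enumerate}
\item validity over the regular systems with at most $k$ choices, for any fixed $k\ge1$;
\item validity over all regular systems in the language extended by $\S$.
\end{enumerate}
In particular, with fixed points neither set of valid formulae is recursively axiomatizable.
\end{theorem}
\begin{proof}
Let $\mathcal D$ be a finite set of tiles with compatibility relations $Hor$ and $Ver$. A tiling is a map $f:\mathbb N^2\to\mathcal D$ with $(f(i,j),f(i+1,j))\in Hor$ and $(f(i,j),f(i,j+1))\in Ver$ for all $i,j$. Existence of a tiling is undecidable~\cite{b66}. Existence of a tiling in which a given tile $d_0$ occurs infinitely often in column $0$ is $\Sigma^1_1$-complete~\cite{h85}.

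We start with problem 1. Let $a$ and $b$ be distinct agents. Let $c$ range over them, and let $\bar c$ be the other one. Define
$${\sf X}_c\theta=\bigwedge_{v=1}^k\H_c\Big(\theta\wedge q^c_v\wedge\bigwedge_{v'\ne v}\neg q^c_{v'}\Big).$$
By regularity, the choices that witness the $k$ conjuncts are distinct, so they exhaust $V$. Thus, $h\Vdash{\sf X}_c\theta$ implies that $\theta$ holds at every one-step extension of $h$.

For $d\in\mathcal D$ and $r\in\mathbb Z_3$, variable $t^c_{d,r}$ says that agent $c$ has tile $d$ and residue $r$. Let $\beta$ be $\K_\varnothing$ applied to the conjunction, over all $c,d,r$, of the following formulae:
\begin{enumerate}
\item[(i)] exactly one of the variables $t^c_{d',r'}$ is true;
\item[(ii)] $t^c_{d,r}\to\K_c t^c_{d,r}\wedge\widehat\K_c\bigvee_{d'}t^{\bar c}_{d',r+1}$;
\item[(iii)] $\neg(t^c_{d,r}\wedge t^{\bar c}_{d',r+1})$ for each $d'$ with $(d,d')\notin Hor$;
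\item[(iv)] $t^c_{d,r}\to{\sf X}_c\bigvee\{t^c_{d',r}\mid(d,d')\in Ver\}$.
\end{enumerate}
Let $\gamma=\nu y.\mu x.\H_a((y\wedge\bigvee_r t^a_{d_0,r})\vee x)$.

\emph{From a model to a tiling.} Suppose that $\beta$ holds, and let $h_0$ be any history, of length $l$. Let $c_i$ be $a$ for even $i$ and $b$ for odd $i$. By (ii), we can choose histories $h_{i+1}\approx_{c_i}h_i$ such that at $h_{i+1}$ the residue of $c_{i+1}$ is one more than that of $c_i$. For $j\le l$, let $f(i,j)$ be the tile of $c_i$ at the prefix of $h_i$ of length $j$.

By (iv), vertical neighbours are compatible, and residues are constant along each history. By perfect recall, the prefixes of $h_i$ and $h_{i+1}$ of length $j$ are $\approx_{c_i}$-related. So, by (ii), agent $c_i$ has tile $f(i,j)$ at both. Now (iii), applied at the prefix of $h_{i+1}$, gives $(f(i,j),f(i+1,j))\in Hor$.

We have tiled $\mathbb N\times\{0,\dots,l\}$ so that column $0$ lists the tiles of $a$ along $h_0$. By compactness, for every infinite run there is a tiling of $\mathbb N^2$ whose column $0$ lists the tiles of $a$ along this run. Infinite runs exist by regularity. Each history in $\H_a X$ has a one-step extension in $X$. Hence, if $\gamma$ holds at some history, then along some run agent $a$ has tile $d_0$ infinitely often.

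\emph{From a tiling to a model.} Given a tiling $f$, let $V=\{1,\dots,k\}$ and $W=\mathbb N^2\times V^2$. In state $(i,j,v_a,v_b)$, the column of $a$ is the even one of $i$ and $i+1$, and the column of $b$ is the odd one. Each of the two agents observes exactly her column and the row $j$. The relations of any other agents are arbitrary. An agent in column $z$ has tile $f(z,j)$ and residue $z\bmod3$. Variable $q^c_v$ holds if $v_c=v$. Profile $\s$ leads to state $(i,j+1,\s(a),\s(b))$.

Conditions (i), (iii), and (iv) hold at all histories. For (ii), suppose that $c$ is in column $z$. Replacing the first coordinate by $z$ throughout the history gives an $\approx_c$-related history in which $\bar c$ is in column $z+1$. Thus, $\beta$ holds. If $d_0$ occurs infinitely often in column $0$, then $\gamma$ holds at all histories in which $a$ is in column $0$. Indeed, these histories form a postfixed point of the outer operator, by induction on the distance to the next occurrence of $d_0$.

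Therefore, within the class of problem 1, formula $\beta$ has a model iff a tiling exists, and $\beta\wedge\gamma$ has a model iff a recurring tiling exists. For problem 2, replace ${\sf X}_c$ by $\S_\varnothing$ and use the same model with $k=1$.
\end{proof}

\section{Conclusion}

For finitely many agents who vote privately and have perfect recall, we gave a finite sound and complete set of axiom schemata and rules for distributed knowledge and coalition know-how with arbitrary fixed points. For a fixed set of agents the logic is decidable in exponential time. With two or more agents, both results fail if the number of choices is bounded in advance or the plain strategic modality is added. Our results do not address infinitely many agents, past operators, or validity over systems with finitely many states.

\end{document}
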